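# Online Robust PCA via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Xu and Yan state that their Online Robust PCA (OR-PCA) algorithm converges to the minimizer of an expected cost. We prove this statement, as printed, by a rescaling argument of a few lines. The argument also shows that the statement is vacuous: the cost has no minimizer unless the data are zero. The intended guarantee, that OR-PCA finds the subspace of the batch method, is false even for data on a line. We therefore prove a corrected guarantee as well. One supermartingale shows that the cost converges, and a comparison with the surrogate shows that its gradient vanishes. Neither step assumes bounded iterates or uniformly strongly convex surrogates. When the penalty on the basis does not decay, a rank condition is necessary and sufficient for convergence to the global optimum.

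## 1 Introduction

Robust PCA seeks a low-dimensional subspace in data with sparse, large errors. Principal Component Pursuit (PCP) [3] does so through a convex program over the entire sample. For streaming data, Feng, Xu and Yan [5] proposed OR-PCA, which maintains a basis and revises it after each observation. Their Theorem 1 asserts convergence to the optimum of the expected cost, provided that the data are bounded, the optimal rank is supplied, and the computed basis has full rank.

The difficulty with this statement is that the penalty on the basis has weight of order $1/n$ and disappears from the expected cost. One can then double the basis, halve the coefficients, and pay less. This observation proves the printed theorem in full (Theorem 1), but it also shows that its hypotheses never hold together.

A useful guarantee needs more, and the two natural repairs fail. One could compare the computed subspace with that of batch PCP, or keep a positive penalty in the expected cost. A single example refutes both versions (Theorem 4). **Thus we prove the printed statement and disprove its intended meaning.**

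Our main technical contribution is a short proof of what remains true (Theorems 2 and 3). The basis update is exactly a stochastic gradient step with preconditioner $M_t^{-1}$, where $M_t$ is an increasing matrix that the algorithm already stores. Both error terms in the descent inequality are bounded by the decrease of $\operatorname{Tr}M_t^{-1}$. Hence the cost plus a multiple of this trace is a supermartingale.

## 2 Related Work

The analysis in [5] follows that of Mairal et al. [9] for dictionary learning. The most compact version we know is Mairal's [8, Proposition 3.3], which assumes a compact domain and strongly convex surrogates. It combines four tools: a quasi-martingale theorem, a rate in the uniform law of large numbers, a bound on successive iterates, and a lemma on slowly varying series. Our proof needs neither assumption and none of these tools. Mardani et al. [10] study a related method for missing data, assuming that the iterates stay in a compact set.

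Several of our ingredients are known. Recursive least squares for subspace tracking is viewed as second-order stochastic gradient descent in [4], and online EM has an asymptotic counterpart [2]. A telescoping correction for a preconditioner that depends on the current sample appears in the analysis of AdaGrad [13]. Deducing a small gradient from a nearly tight surrogate comes from [8, 9]. The stopped supermartingale in our example is a classical stability argument [7].

The spectral certificate behind Theorem 3 goes back to Burer and Monteiro [1]. Mateos and Giannakis [11, Proposition 3] give it for robust PCA. It corresponds to the inequality $\|W\|_2\le1$ in equation (8.7) of the supplement to [5], which is used there without proof. We recast it as a rank condition. Josz and Lai [6] study spurious minima of rank-one $\ell_1$ factorization. Our example concerns the Huber-type loss of OR-PCA and the trajectory of the algorithm itself.

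## 3 Problem Formulation

### 3.1 Notation

Vectors are bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_*$ and $\|\cdot\|_1$. As in the analysis of [5], the observations $\mathbf z,\mathbf z_1,\mathbf z_2,\ldots\in\mathbb R^p$ are i.i.d. and bounded, say $\|\mathbf z\|\le K$. The parameters $\lambda_1,\lambda_2$ are positive.

### 3.2 Objective Function Formulation

For $Z=[\mathbf z_1,\ldots,\mathbf z_n]$, the batch problem is

$$\min_{X,E}\ \tfrac12\|Z-X-E\|^2+\lambda_1\|X\|_*+\lambda_2\|E\|_1. \tag{1}$$

The loss of a basis $L\in\mathbb R^{p\times r}$ on one sample is

$$\ell(\mathbf z,L)=\min_{\mathbf r,\mathbf e}\ \tfrac12\|\mathbf z-L\mathbf r-\mathbf e\|^2+\tfrac{\lambda_1}2\|\mathbf r\|^2+\lambda_2\|\mathbf e\|_1. \tag{2}$$

The objective is strongly convex in $(\mathbf r,\mathbf e)$. From now on $(\mathbf r,\mathbf e)$ denotes its unique minimizer, and $\mathbf w=\mathbf z-L\mathbf r-\mathbf e$ is the residual. The optimality conditions, and comparison with $(0,0)$, give

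$$L^T\mathbf w=\lambda_1\mathbf r,\qquad \mathbf w\in\lambda_2\,\partial\|\mathbf e\|_1,\qquad \|\mathbf w\|^2+\lambda_1\|\mathbf r\|^2+2\lambda_2\|\mathbf e\|_1\le K^2. \tag{3}$$

Being unique and bounded, the minimizer is continuous in $(\mathbf z,L)$. For $\mu\ge0$, define

$$f(L)=\mathbb E\,\ell(\mathbf z,L),\qquad F(L)=f(L)+\tfrac\mu2\|L\|^2.$$

The expected cost of [5] is $f$, the case $\mu=0$.

Let $F^*$ be the infimum of $F$ over matrices with $p$ rows and any number of columns. We call $L$ *globally optimal* if $F(L)=F^*$. For $\mu>0$ and the empirical distribution of $Z$, the factorization formula for the nuclear norm [12] identifies $nF^*$ with the value of (1) at nuclear norm weight $\sqrt{\lambda_1\mu n}$. The proofs do not use this fact.

## 4 Stochastic Optimization Algorithm and Main Results

**Algorithm 1.** Fix $L_0,L^\circ\in\mathbb R^{p\times r}$. Set $M_0=\lambda_1I$ and $B_0=\lambda_1L^\circ$. For $t=1,2,\ldots$:

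1. Solve (2) at $(\mathbf z_t,L_{t-1})$ to obtain $\mathbf r_t,\mathbf e_t,\mathbf w_t$.
2. Set $M_t=M_{t-1}+\mathbf r_t\mathbf r_t^T+\mu I$ and $B_t=B_{t-1}+(\mathbf z_t-\mathbf e_t)\mathbf r_t^T$.
3. Set $L_t=B_tM_t^{-1}$.

Thus $L_t$ minimizes the quadratic

$$J_t(L)=\tfrac{\lambda_1}2\|L-L^\circ\|^2+\sum_{i=1}^t\Big(\tfrac12\|\mathbf z_i-L\mathbf r_i-\mathbf e_i\|^2+\tfrac{\lambda_1}2\|\mathbf r_i\|^2+\lambda_2\|\mathbf e_i\|_1+\tfrac\mu2\|L\|^2\Big).$$

OR-PCA is the case $\mu=0$, $L^\circ=0$, and $J_t/t$ is then the surrogate of [5]. We allow other centers because $L^\circ=0$ forces $\operatorname{rank}L_t\le1$ for $t\ge1$. Indeed, by (3) and induction, each $\mathbf r_t$ and each row of $L_t$ is then a multiple of $\mathbf r_1$.

Like the analysis in [5], ours takes step 3 to be exact. The implementation in [5] uses a sweep of coordinate descent instead. Theorems 1 and 4 hold for that implementation too.

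**Theorem 1** (the main theorem of [5]). *Run OR-PCA on bounded observations. Suppose that $f$ has a minimizer of rank $r$ and that the iterates have full rank. Then $L_t$ converges almost surely to a minimizer of $f$.*

We prove more: if $f$ has any minimizer, then $\mathbf z=0$ almost surely, and $L_t=0$ is a minimizer for every $t\ge1$. In particular, the hypotheses are incompatible. The next two theorems provide a replacement.

**Theorem 2** (stationarity). *For every $\mu\ge0$, almost surely, $F(L_t)$ converges, $J_t(L_t)/t$ has the same limit, and $\nabla F(L_t)\to0$.*

At $\mu=0$ this recovers Theorems 2, 4 and 5 of [5], the last in the sense that the gradient tends to zero. It does not assert that $L_t$ stays bounded.

Let $\rho(L)$ be the number of eigenvalues larger than $\lambda_1\mu$ of

$$\Sigma(L)=\mathbb E\big[(\mathbf z-\mathbf e)(\mathbf z-\mathbf e)^T\big],$$

the second moment of the data after removing the noise estimated at $L$.

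**Theorem 3** (corrected global convergence). *Let $\mu>0$. Almost surely, $(L_t)$ is bounded, and for each limit point $\bar L$ the following are equivalent:*

1. *The distance from $L_t$ to the set of globally optimal $p\times r$ matrices tends to zero.*
2. *$\operatorname{rank}\bar L=\rho(\bar L)$.*

*In particular, both hold if $\bar L$ has rank $r$ and $\rho(\bar L)\le r$.*

If $\lambda_2\ge K$, then $\mathbf e\equiv0$ and $\rho$ is constant. By Lemma 3 below, it equals the rank of every global optimum, so the rank hypotheses of [5], imposed on $\bar L$, suffice. They also suffice when $r=p$. Section 6 shows that they do not suffice in general.

## 5 Proofs

We proceed in four steps. (I) Rescaling proves Theorem 1. (II) A supermartingale shows that $F(L_t)$ converges. (III) Comparison with $J_t$ shows that the gradient vanishes. (IV) An eigenvalue count decides global optimality.

### Step I: Proof of Theorem 1

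Restricting (2) to $\mathbf r=0$ gives $\ell(\mathbf z,L)\le\ell(\mathbf z,0)$, so $f(0)$ is the maximum of $f$. Using $(\mathbf r/2,\mathbf e)$ at the basis $2L$ gives

$$f(2L)\le f(L)-\tfrac{3\lambda_1}8\,\mathbb E\|\mathbf r\|^2.$$

At a minimizer $L$, therefore, $\mathbf r=0$ almost surely, and so $f(L)=f(0)$. The minimum equals the maximum. Hence every $L$ is a minimizer and has $\mathbf r=0$ almost surely.

When $\mathbf r=0$, the residual $\mathbf w$ is $\mathbf z$ clipped entrywise to $[-\lambda_2,\lambda_2]$, and $L^T\mathbf w=0$ by (3). Letting a column of $L$ run through the coordinate vectors gives $\mathbf z=0$ almost surely. Then $B_t=0$ and $M_t=\lambda_1I$, so either form of the update returns the minimizer $L_t=0$. ∎

### Step II: Convergence of the cost

Put $S(L)=\mu I-\mathbb E[\mathbf w\mathbf w^T]/\lambda_1$ and $\beta(L)=\mu+\mathbb E\|\mathbf r\|^2$.

**Lemma 1.** *The function $F$ is continuously differentiable, with $\nabla F(L)=S(L)L=\mu L-\mathbb E[\mathbf w\mathbf r^T]$. Moreover,*

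$$F(L')\ge F(L)+\tfrac12\langle S(L),L'L'^T-LL^T\rangle \tag{4}$$

*for every $L'$ with $p$ rows, and*

$$-\tfrac{K^2}{2\lambda_1}\|U\|^2\le F(L+U)-F(L)-\langle S(L)L,U\rangle\le\tfrac{\beta(L)}2\|U\|^2. \tag{5}$$

*Proof.* The two expressions for the gradient agree by (3). Reusing $(\mathbf r,\mathbf e)$ at $L+U$ gives the upper bound in (5).

For any decomposition $\mathbf z=L'\mathbf r'+\mathbf e'+\mathbf w'$, add the inequalities

$$\tfrac12\|\mathbf w'\|^2\ge\mathbf w^T\mathbf w'-\tfrac12\|\mathbf w\|^2,\qquad \tfrac{\lambda_1}2\|\mathbf r'\|^2\ge\mathbf w^TL'\mathbf r'-\tfrac{\|L'^T\mathbf w\|^2}{2\lambda_1},\qquad \lambda_2\|\mathbf e'\|_1\ge\mathbf w^T\mathbf e'.$$

This gives $\ell(\mathbf z,L')\ge\mathbf w^T\mathbf z-\frac12\|\mathbf w\|^2-\|L'^T\mathbf w\|^2/(2\lambda_1)$, with equality at $L'=L$ by (3). Taking expectations proves (4), and $L'=L+U$ gives the lower bound in (5). Finally, (5) identifies the gradient, which is continuous by dominated convergence. ∎

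Write $G_t=\nabla F(L_t)$ and $H_t=\mu L_{t-1}-\mathbf w_t\mathbf r_t^T$. Given $\mathbf z_1,\ldots,\mathbf z_{t-1}$, the mean of $H_t$ is $G_{t-1}$. For $t\ge2$ we have $\nabla J_{t-1}(L_{t-1})=0$, so $\nabla J_t(L_{t-1})=H_t$. Since $\nabla J_t(L)=(L-L_t)M_t$,

$$L_t=L_{t-1}-H_tM_t^{-1}. \tag{6}$$

**Lemma 2.** *For $t\ge2$, let $D_t=M_{t-1}^{-1}-M_t^{-1}\succeq0$. Then*

$$F(L_t)\le F(L_{t-1})-\langle G_{t-1},H_tM_{t-1}^{-1}\rangle+c_t\operatorname{Tr}D_t,$$

*where $c_t=\|G_{t-1}\|\|H_t\|+\frac12\beta(L_{t-1})\big(\mu\|L_{t-1}\|^2+\|\mathbf w_t\|^2\big)$.*

*Proof.* Apply (5) to the step (6). Replacing $M_t^{-1}$ by $M_{t-1}^{-1}$ in the linear term costs

$$\langle G_{t-1},H_tD_t\rangle\le\|G_{t-1}\|\|H_t\|\operatorname{Tr}D_t.$$

For the quadratic term, set $Q=[\sqrt\mu I,\ \mathbf r_t]$ and $N=QQ^T=M_t-M_{t-1}$. Then $M_tD_tM_t=N+NM_{t-1}^{-1}N\succeq N$, so $\|Q^TM_t^{-1}\|^2\le\operatorname{Tr}D_t$. As $H_t=[\sqrt\mu L_{t-1},\ -\mathbf w_t]\,Q^T$,

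$$\|H_tM_t^{-1}\|^2\le\big(\mu\|L_{t-1}\|^2+\|\mathbf w_t\|^2\big)\operatorname{Tr}D_t.\qquad∎$$

By (3), $\frac\mu2\|L_t\|^2\le J_t(L_t)/t\le J_t(0)/t$ is bounded by a deterministic constant. Using (3) again, $c_t\le C$ for a deterministic $C$. The inner product in Lemma 2 has conditional mean $\langle G_{t-1},G_{t-1}M_{t-1}^{-1}\rangle\ge0$. Hence

$$V_t=F(L_t)+C\operatorname{Tr}M_t^{-1},\qquad t\ge1, \tag{7}$$

is a nonnegative supermartingale and converges almost surely. The trace is nonincreasing, so $F(L_t)$ converges too.

### Step III: Proof of Theorem 2

We bound $J_t/t$ from both sides. All limits are almost sure.

The functions $\ell(\cdot,L)$ are uniformly bounded on $\|\mathbf z\|\le K$. They are equicontinuous there, because reusing $(\mathbf r,\mathbf e)$ gives

$$\ell(\mathbf z',L)\le\ell(\mathbf z,L)+K\|\mathbf z'-\mathbf z\|+\tfrac12\|\mathbf z'-\mathbf z\|^2.$$

By Arzelà–Ascoli, they have a finite $\varepsilon$-net in the supremum norm for each $\varepsilon>0$. The strong law on these nets gives, uniformly over all $L$,

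$$\frac{J_t(L)}t\ge\frac1t\sum_{i\le t}\ell(\mathbf z_i,L)+\frac\mu2\|L\|^2=F(L)+o(1). \tag{8}$$

In the other direction,

$$J_t(L_t)\le J_t(L_{t-1})=J_{t-1}(L_{t-1})+F(L_{t-1})+\xi_t,$$

where $\xi_t=\ell(\mathbf z_t,L_{t-1})-f(L_{t-1})$. The $\xi_t$ are bounded martingale differences, so their averages tend to zero. Summing and using Step II,

$$J_t(L_t)/t\le F(L_t)+o(1). \tag{9}$$

Thus $J_t(L_t)/t$ and $F(L_t)$ have the same limit.

Now $J_t(L_t+U)=J_t(L_t)+\frac12\langle U,UM_t\rangle$, and $M_t/t$ is bounded. So (8), (9) and the lower bound in (5) give

$$\langle G_t,U\rangle\le C'\|U\|^2+o(1)$$

uniformly in $U$, for a constant $C'>0$. Taking $U=G_t/(2C')$ yields $G_t\to0$. ∎

### Step IV: Proof of Theorem 3

**Lemma 3.** *Let $\mu>0$ and $\nabla F(L)=0$. Then $\operatorname{rank}L\le\rho(L)$, with equality if and only if $L$ is globally optimal.*

*Proof.* Put $W=\mathbb E[\mathbf w\mathbf w^T]$ and $T=I+LL^T/\lambda_1$. By (3), $\mathbf z-\mathbf e=T\mathbf w$, so $\Sigma(L)=TWT$.

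Stationarity says that $WL=\lambda_1\mu L$. Hence $W$ and $T$ preserve both the column space of $L$ and its orthogonal complement. On the former, $\Sigma(L)=\lambda_1\mu T^2\succ\lambda_1\mu I$. On the latter, $\Sigma(L)=W$. Therefore $\rho(L)-\operatorname{rank}L$ is the number of negative eigenvalues of $S(L)$.

If $S(L)\succeq0$, then (4) and $S(L)L=0$ show that $L$ is globally optimal. Otherwise choose $\mathbf v$ with $\mathbf v^TS(L)\mathbf v<0$. Append the column $\delta\mathbf v$ to $L$, with coefficient $\delta\mathbf v^T\mathbf w/\lambda_1$. For small $\delta\ne0$,

$$F([L,\delta\mathbf v])\le F(L)+\tfrac{\delta^2}2\mathbf v^TS(L)\mathbf v+O(\delta^4)<F(L).\qquad∎$$

For $\mu>0$, Step II bounds $(L_t)$. By Theorem 2, its limit points are stationary and share one value of $F$. Either all of them are globally optimal or none is, and Lemma 3 applied to $\bar L$ decides which. This proves Theorem 3. ∎

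## 6 A Counterexample to Subspace Recovery

**Theorem 4.** *Let $p=2$, $r=1$, $\lambda_1=\lambda_2=1$ and $L^\circ=0$. For all large $d$, there are an initial basis $L_0$ and a two-point distribution on a line through the origin such that, for every $\mu\in[0,d^{-2}]$:*

1. *For every sample, (1) has a unique solution, whose $X$ has rank one and spans the line. If $\mu>0$, global optima of $F$ exist, and each spans the line.*
2. *With positive probability, every $L_t$ has norm at least $1$, makes an angle above $45^\circ$ with the line, and satisfies $F(L_t)\ge\inf_{L\in\mathbb R^2}F(L)+1$.*

Since $r=1$, one coordinate sweep performs step 3 exactly.

*Proof.* Let $\kappa=192/625$, $\mathbf a=(1,-1/d)^T$ and $\mathbf b=d^2\mathbf a$. Draw $\mathbf b$ with probability $\kappa/d$, and $\mathbf a$ otherwise. Take $L_0=d^{3/4}(3,4)^T$. Asymptotic notation refers to $d\to\infty$ and is uniform in $\mu$.

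**The optimum.** Let $\mathbf u=\mathbf a/\|\mathbf a\|$. Every sample matrix is $Z=\sigma\mathbf u\mathbf v^T$ with $\|\mathbf v\|=1$ and $\sigma>1$. The pair $X=(\sigma-1)\mathbf u\mathbf v^T$, $E=0$ solves (1), since its residual $\mathbf u\mathbf v^T$ lies in $\partial\|X\|_*$ and has entries in $(-1,1)$. By strict convexity all solutions share this residual. This forces $E=0$ and gives uniqueness.

Let $m=\mathbb E\|\mathbf z\|^2\sim\kappa d^3$. Representing $\mathbf z$ exactly gives $F(c\mathbf u)\le m/(2c^2)+\mu c^2/2$. The choice $c^2=d^{5/2}$ shows that

$$\inf_{L\in\mathbb R^2}F(L)=O(\sqrt d). \tag{10}$$

For $\mu>0$, choose instead $1+c^2=\sqrt{m/\mu}$. At $L=c\mathbf u$, conditions (3) hold with $\mathbf e=0$ and $\mathbf w=\mathbf z/(1+c^2)=o(1)$. Hence $S(L)=\mu(I-\mathbf u\mathbf u^T)$. By (4), $c\mathbf u$ is globally optimal, and every global optimum has its columns on the line. None is zero, because $F(0)\sim\kappa d$. This proves part 1.

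**A second basin.** For $L=(x,y)^T$ with $y>0$, put $s=x/y$ and $\eta=d/y^2$. Define

$$\mathcal K=\{0.6\le s\le0.9,\ \eta\le0.05,\ \mu\|L\|^2\le1\},$$

$$\mathcal K'=\{0.7\le s\le0.8,\ \eta\le0.04,\ \mu\|L\|^2\le\tfrac12\}.$$

Uniformly on $\mathcal K$, the solutions of (2) are as follows.

| Sample | $\mathbf r$ | $\mathbf e^T$ | $\mathbf w^T$ | $\ell$ |
|---|---|---|---|---|
| $\mathbf a$ | $\dfrac{x-y/d}{1+x^2+y^2}$ | $(0,0)$ | $\dfrac{(1,-s)}{1+s^2}+o(1)$ | $\dfrac1{2(1+s^2)}+o(1)$ |
| $\mathbf b$ | $\dfrac{x-dy}{1+y^2}$ | $(d^2-x\mathbf r-1,\ 0)$ | $(1,\ -s-\eta+o(1))$ | $d^2+sd+\dfrac{\eta d}2+O(1)$ |

To verify them, note that $L^T\mathbf w=\mathbf r$ in both rows, and that $y\mathbf r=s-d+\eta+o(1)$ in the second. The only nonzero noise entry is positive and has residual $1$. All other residual entries lie in $(-1,1)$. So the optimality conditions in (3) hold.

Consequently, on $\mathcal K$,

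$$F(L)=\kappa d+\varphi(s)+\tfrac\kappa2\eta+\tfrac\mu2\|L\|^2+o(1),\qquad \varphi(s)=\frac1{2(1+s^2)}+\kappa s. \tag{11}$$

Here $\varphi'(3/4)=0$, and $\varphi''(s)=(3s^2-1)/(1+s^2)^3>0$ on $[0.6,0.9]$. At $L_0$ we have $s=3/4$, $\eta=o(1)$ and $\mu\|L_0\|^2=o(1)$. Thus

$$F_{\mathcal K}:=\inf_{\mathcal K}F=\kappa d+\varphi(3/4)+o(1).$$

A point of $\mathcal K\setminus\mathcal K'$ violates one of the three constraints defining $\mathcal K'$. By (11), it satisfies $F\ge F_{\mathcal K}+\gamma$, for some $\gamma>0$ independent of $d$ and $\mu$.

**The iterates stay in this basin.** On $\mathcal K$, the coefficient is $O(d^{-1/2})$ for $\mathbf a$ and $O(d^{1/2})$ for $\mathbf b$. Also $\|\mathbf w\|\le\sqrt2$ and $\mu\|L\|\le1/d$. So whenever $L_{t-1}\in\mathcal K$,

$$\|G_{t-1}\|=O(d^{-1/2}),\qquad \|H_t\|=O(d^{1/2}),\qquad \beta(L_{t-1})=O(1).$$

Hence $c_t\le C$ there, for an absolute constant $C$. We use this constant in (7). For $t\ge2$, (6) also gives

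$$\|L_t-L_{t-1}\|\le\frac{1/d+\sqrt2\,|\mathbf r_t|}{1+\mathbf r_t^2}\le1.$$

On $\mathcal K'$ we have $y\ge5\sqrt d$, and $\sqrt\mu\le1/d$. A step from $\mathcal K'$ therefore ends in $\mathcal K$.

Condition on $\mathbf z_1=\mathbf b$. Then $\mathbf r_1\sim-d^{1/4}/4$, so $M_1\to\infty$ and

$$L_1=(L_0\mathbf r_1+\mathbf w_1)\mathbf r_1/M_1=(1-o(1))L_0+o(1).$$

Thus $L_1\in\mathcal K'$ and $V_1-F_{\mathcal K}=o(1)$.

Let $\tau$ be the first exit time from $\mathcal K'$. By Lemma 2, $V_{t\wedge\tau}-F_{\mathcal K}$ is a nonnegative supermartingale. It is at least $\gamma$ once $t\ge\tau$, so Markov's inequality gives

$$\Pr(\tau<\infty\mid\mathbf z_1=\mathbf b)\le(V_1-F_{\mathcal K})/\gamma=o(1).$$

With probability at least $\kappa/(2d)$, all iterates therefore remain in $\mathcal K'$. There the norm and angle bounds hold, and $F\ge\kappa d$ by (11). Comparison with (10) proves part 2. ∎

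## 7 Conclusions

The main theorem of [5] follows from one rescaling, which also shows that it is vacuous. Its intended subspace guarantee fails even for uncorrupted rank-one data. Convergence of the cost and vanishing of its gradient do hold, and both rest on the supermartingale $F(L_t)+C\operatorname{Tr}M_t^{-1}$. With a persistent penalty, the iterates approach the global optimum exactly when the rank of a limit point matches the thresholded rank of the cleaned data. We have not extended Theorems 2 and 3 to a single coordinate sweep when $r>1$.
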